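# Universal Coding for Atypicality: Length-Free Regret Against the Trimmed Likelihood of Concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atypicality flags a stretch of data when a universal code describes it more briefly than the code for typical data. For real-valued data there are two obstacles: a $k$-parameter model may admit no code with finite regret, and its maximized likelihood ratio may give frequent false alarms at every length. We show that, for concave models, both are caused by $O(k)$ samples. Suppose that typical samples are independent and that the atypical model is memoryless, with finite log-likelihoods that are concave in $k$ parameters. Let $T$ be the maximized log-likelihood ratio of $l$ samples with the $Ck$ most favorable terms left out. We construct a code that saves at least $T-Ck\log(2+\min\{T_+,l\}/k)$ nats on every sequence, and we prove that $P(T\ge t)\le(2+t/k)^{Ck}e^{-t}$ for typical data. The constants are absolute, and no condition on moments, curvature or sample size is needed. For models with memory $m$, such as linear prediction, the same holds with $k$ multiplied by $(m+1)\log(e(m+1))$. The proof rests on a Helly-type theorem for random subfamilies of convex sets, which we derive from the recently proved Kannan–Lovász–Simonovits inequality.

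## I. Introduction

A long recording is mostly routine, and its value often lies in a few short stretches whose form nobody can specify beforehand. Atypicality [1], [2] finds such stretches by comparing a coder built for typical data with a universal coder. Sabeti and Høst-Madsen [1] carried this idea over to real-valued signals. They wanted a decodable code that works for short and long sequences alike, even when the number $k$ of parameters grows with the length $l$. They also wanted the false alarm probability to be governed by $k$. For Gaussian models they obtained codes by sending the first few samples with a default pdf and using them to form a distribution on the parameter. Their false alarm analysis is for Gaussian vectors as $l\to\infty$.

The general theory does not meet these demands. The familiar regret $\frac k2\log l$ is proved for smooth models on restricted parameter sets [3]. On the whole parameter space the regret is usually infinite. Conditioning on initial samples repairs this in particular families [4], [5]. Finite-sample versions of Wilks' theorem need moment conditions and a local quadratic approximation [6], or a specific model such as the multinomial [7].

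The closest result is due to Chardon, Pathak and Zhivotovskiy [8]. For logistic regression with an arbitrary design and $l\ge k\ge3$, they show that the worst-case upper $e^{-t}$-quantile of the log-likelihood ratio, $t\geq1$, has exact order $k\log(el/k)+t$. So even there, $k$ alone does not control false alarms. Section II gives a three-parameter model in which the likelihood ratio is infinite with probability at least $1/e$ at every length.

In this paper we show that these failures disappear once $O(k)$ samples, chosen according to the data, are left to the typical coder. We assume independent typical samples and a memoryless atypical model with finite concave log-likelihood. We obtain a code whose regret is bounded in terms of $k$ and the gain itself, whatever the length (Theorem 5). We also obtain a false alarm bound of chi-square form, with the exact exponent $e^{-t}$ and no dependence on $l$ or on the model (Theorem 6). Both extend to finite memory, at the price of a factor depending on the memory. The same method gives a squared Hellinger rate $k/l$ for learning iid concave models on a compact parameter set (Theorem 8).

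The code is a randomized form of the normalized likelihood method of [1]. Averaging over training subsets is an idea from intrinsic Bayes factors [9]. Describing a distribution by a few of its samples is the idea behind compression schemes [10]. The new ingredient is Theorem 3, which says that a random subset of the data gives a prior almost as good as the whole data set does. Our constants are large, and we make no claim about computation.

## II. Atypicality with a Trimmed Likelihood

Logarithms are natural. The letters $C,C_1,C_2,c_0$ denote positive absolute constants, and $C$ may change from line to line.

Under the typical model the samples $x_1,\dots,x_l$ are independent, with positive densities $f_{0,i}$ and joint density $f_0$. They may be discrete, real, vector-valued or of mixed type. As in [1], the typical codelength is $L_t=-\log f_0(x^l)$. A code is a function $Q\ge0$ with $\int Q\le1$, and its length is $L_a=-\log Q(x^l)$. Thus $Q=f_0\mathcal E$ is a code exactly when $\mathcal E\ge0$ has mean at most 1 under the typical model.

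The atypical model has conditional densities $f_i(x_i\mid x_{i-m}^{i-1},\theta)$, with $\theta\in\Theta\subset\mathbb R^k$ and memory $m\ge0$. Samples before time 1 are known constants. Put
$$g_i(\theta)=\log\frac{f_i(x_i\mid x_{i-m}^{i-1},\theta)}{f_{0,i}(x_i)} .$$
Under the typical model,
$$E\big[e^{g_i(\theta)}\mid x^{i-1}\big]\le1 .\tag{1}$$

**Definition 1.** The model is *concave* if $\Theta$ is an open convex set or a convex body (compact, convex, with nonempty interior), and every $g_i$ is finite, continuous and concave on $\Theta$ for all data. For an integer $r\ge0$, its *trimmed gain* is
$$T=\sup_{\theta\in\Theta}T(\theta),\qquad T(\theta)=\min_{|J|\le r}\ \sum_{i\notin J}g_i(\theta).$$

For $r=0$ this is the usual maximized log-likelihood ratio. In general, $L_t-T(\theta)$ is the codelength when all samples are coded with $\theta$, except that up to $r$ samples on which $\theta$ gains most go through the typical coder. We write
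$$d=k\,(m+1)\log\big(e(m+1)\big),$$
so that $d=k$ for memoryless models.

An example shows that trimming cannot be avoided. Let $l\ge2n$. A typical sample is blank with probability $1-n/l$. Otherwise it carries one of $n$ equally likely labels and an $\mathcal N(0,1)$ mark. In the atypical model each label has unknown probability, mean and variance. This is an exponential family with $k=3n$, and it is concave in its natural parameters. Every label occurs exactly once with probability
$$\frac{l!}{(l-n)!\,l^n}\Big(1-\frac nl\Big)^{l-n}\ge(2e)^{-n},$$
and this probability is at least $1/e$ when $n=1$. In that event, put each mean at the observed mark and let the variances tend to zero. This gives $T=\infty$ whenever $r<k/3$. For such $r$ no code has finite regret, and no threshold makes false alarms arbitrarily rare.

Trimming costs nothing to first order. If $m=0$ and the data are iid with parameter $\theta$ and finite divergence from the typical law, then $\max_i|g_i(\theta)|=o(l)$ almost surely. Hence, for fixed $r$, $T(\theta)/l$ still converges to that divergence.

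## III. Random Subfamilies of Convex Sets

By the quantitative Helly theorem [11], [12], some $2k$ members of a finite family of convex sets in $\mathbb R^k$ determine the volume of the intersection up to a factor $k^{O(k)}$. Naming those members costs about $2k\log l$ nats, which we cannot afford. We therefore choose the subfamily at random, in the spirit of Clarkson and Shor [13].

Let $B$ be the Euclidean unit ball, and let $\nu^+(A)=\liminf_{t\downarrow0}\nu((A+tB)\setminus A)/t$. We use two known facts.

**(F1)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ everywhere [14, Lemma 5.5].

**(F2)** Let $\nu$ be a log-concave probability measure on $\mathbb R^k$ whose standard deviation in every direction is at most $\sigma$. Then, for every Borel set $A$,
$$\nu^+(A)\ge\frac{c_0}{\sigma}\min\{\nu(A),1-\nu(A)\}.$$

Fact (F2) is the Kannan–Lovász–Simonovits inequality. It is proved in its Poincaré form in [15, Theorem 1.1] and in [16]. The two forms are equivalent for log-concave measures; see [17].

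Let $\Theta\subset\mathbb R^k$ be a convex body. Let $K_1,\dots,K_n\subset\Theta$ be closed convex sets whose intersection $K$ has nonempty interior. Let $h_i$ be concave on $K_i$ with values in $[\frac12,\frac32]$, and zero outside $K_i$. For $S\subset\{1,\dots,n\}$ define the density
$$\pi_S(\theta)=\frac{\prod_{i\in S}h_i(\theta)}{\int_\Theta\prod_{i\in S}h_i},\qquad\theta\in\Theta,\tag{2}$$
and write $\pi=\pi_{\{1,\dots,n\}}$. Let $\mu_i$ be the measure on $\Theta$ with density $\prod_{j\ne i}h_j$, and put $o_i=\mu_i(\Theta\setminus K_i)/\mu_i(\Theta)$. The first lemma says that the effects of deleting a single factor add up to $O(k)$.

**Lemma 2.** *For every $\theta_0\in K$,*
$$\sum_{i=1}^n\Big(E_\pi\frac{h_i(\theta_0)}{h_i(\theta)}-1\Big)\le k.\tag{3}$$
*Moreover,*
$$\sum_{i=1}^n o_i\le 864k/c_0.\tag{4}$$

*Proof:* Let $V=\int_\Theta\prod_ih_i$ and $\theta_t=(1-t)\theta+t\theta_0$ for $0<t<1$. A change of variables gives
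$$\int_\Theta\prod_ih_i(\theta_t)\,d\theta\le(1-t)^{-k}V.\tag{5}$$
For $\theta\in K_i$ we have $h_i(\theta_t)\ge(1-t)h_i(\theta)+th_i(\theta_0)$. Let $\Sigma$ be the left side of (3). The set $K$ then contributes at least $V(1+t\Sigma+O(t^2))$ to the integral in (5). Letting $t\to0$ proves (3).

For (4), choose affine coordinates in which the log-concave density $\pi$ has mean 0 and identity covariance, and take $\theta_0=0$. By Jensen's inequality, $h_i(0)E_\pi[1/h_i]\ge E_\pi[h_i]E_\pi[1/h_i]\ge1$, so $\Sigma\ge0$.

For a unit vector $w$, the density of $\langle w,\theta\rangle$ under $\pi$ is at most 1 by (F1). Hence $E_\pi|\langle w,\theta\rangle|\ge\frac14$, and $E_\pi\langle w,\theta\rangle_+\ge\frac18$. Since this holds in every direction, $K\supset\frac18B$.

Suppose $\theta=\theta_1+tw$ with $\theta_1\in K_i$ and $|w|\le\frac18$. Then $\theta_t=(1-t)\theta_1+t(1-t)w\in K_i$, so $h_i(\theta_t)\ge\frac12$. Consider the sets
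$$R_i=\Theta\cap\big((K_i+\tfrac t8B)\setminus K_i\big)\cap\bigcap_{j\ne i}K_j .$$
They are disjoint from each other and from $K$. Each contributes at least $\frac12(1-t)^n\mu_i((K_i+\frac t8B)\setminus K_i)$ to (5). Letting $t\to0$ gives
$$\sum_i\mu_i^+(K_i)\le16kV.\tag{6}$$

Now fix $i$ with $o_i>0$. By continuity there is $R>0$ with $\mu_i(K_i+RB)=\min\{2\mu_i(K_i),\mu_i(\Theta)\}$. Let $\nu$ be the normalized restriction of $\mu_i$ to $K_i+RB$. It is log-concave, with $\nu(K_i)\ge\frac12$ and $1-\nu(K_i)\ge o_i/2$.

Conditioned on $K_i$, the measure $\nu$ has density proportional to $\pi/h_i$, and this density is at most $3\pi$. Chebyshev's inequality therefore gives $\nu(|\langle w,\theta\rangle|\le3)\ge\frac12\cdot\frac23$ for every unit $w$. By (F1), $\nu$ has standard deviation at most 18 in every direction. Since $\mu_i(K_i)\ge\frac23V$, fact (F2) yields
$$\mu_i^+(K_i)\ge\tfrac23V\,\nu^+(K_i)\ge\frac{c_0Vo_i}{54}.$$
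Together with (6), this proves (4). ∎

This is the only use of (F2). If each $K_i$ is $\Theta$ intersected with a slab, one can enlarge the slab in place of $K_i$, and the classical one-dimensional case of (F2) suffices [18].

**Theorem 3.** *Let $S$ contain each index independently with probability $p\in(0,1]$. For every $\theta_0\in K$ and $0<\alpha\le1$,*
$$E\Big[\Big(\frac{\pi_S(\theta_0)}{\pi(\theta_0)}\Big)^{\alpha}\Big]\ge p^{C_1k}.$$
*In particular, taking $\alpha=1$ and indicator functions $h_i$,*
$$E\,\frac{\operatorname{vol}K}{\operatorname{vol}\big(\Theta\cap\bigcap_{i\in S}K_i\big)}\ge p^{C_1k}.$$

*Proof:* Let $F(p)=E[\pi_S(\theta_0)^\alpha]$. Differentiating this polynomial in $p$ gives the Margulis–Russo formula
$$pF'(p)=E\Big[\pi_S(\theta_0)^\alpha\sum_{i\in S}\Big(1-\Big(\frac{\pi_{S\setminus i}(\theta_0)}{\pi_S(\theta_0)}\Big)^\alpha\Big)\Big].$$
Fix $S$. Define $o_i$ for the subfamily $S$, and let $\eta_i=E_{\pi_S}[h_i(\theta_0)/h_i]\ge\frac13$. From (2),
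$$\frac{\pi_{S\setminus i}(\theta_0)}{\pi_S(\theta_0)}=\frac{1-o_i}{\eta_i}.$$
Furthermore,
$$1-\Big(\frac{1-o_i}{\eta_i}\Big)^\alpha\le1-\eta_i^{-\alpha}+3o_i\le\alpha(\eta_i-1)+3o_i .$$
By Lemma 2, the sum over $i\in S$ is at most $C_1k$, where $C_1=1+2592/c_0$. Thus $(\log F)'\le C_1k/p$. Integrating from $p$ to 1 completes the proof. ∎

The bound does not depend on $n$. The $2k$ half-spaces bounding a cube show that the exponent must be at least $2k$.

## IV. Minimum Description Length

### A. Randomized Normalized Likelihood Method

The normalized likelihood method [1] sends the first samples with a default pdf and uses their normalized likelihood as a prior for the rest. In the example of Section II those samples are nearly always blank, so they say nothing about the marks. We make three changes. The default samples are placed at random. Their likelihood is replaced by a clipped linearization. Every other sample may escape to the typical coder with a small probability.

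Assume for now that $\Theta$ is a convex body. Fix $0<\delta\le\frac12$, and put
$$\beta=\delta/2000,\qquad q=\beta^2,\qquad s=(1-\delta)(1-q).$$
Define $p$ by $(1-p)^{m+1}=1-q$. Then $q\le(m+1)p\le2q$ and $s\ge\max\{0.49,1-2\delta\}$. Let
$$\omega(x)=\begin{cases}\min\{1+x,\frac32\},&x\ge-\frac12,\\0,&x<-\frac12,\end{cases}\qquad h_i=\omega(\beta g_i),\qquad e_i=\delta+(1-\delta)e^{g_i}.$$
Each $h_i$ is concave on $K_i=\{\beta g_i\ge-\frac12\}$. Define $\pi_S$ by (2), with $\pi_S=0$ if the denominator vanishes.

Let $S$ contain each of $1,\dots,l$ independently with probability $p$, and let $S^+=\bigcup_{j\in S}\{j-m,\dots,j\}$. The code is $f_0\mathcal E_\delta$, where
$$\mathcal E_\delta=E_S\int_\Theta\prod_{i\notin S^+}e_i(\theta)\,\pi_S(\theta)\,d\theta.\tag{7}$$

To see that this is a code, fix $S$ and the samples in $S^+$. They determine $\pi_S$. For each $\theta$, integrate out the other samples from the last to the first, using independence and (1). This shows that $\mathcal E_\delta$ has mean at most 1.

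Put $\rho(x)=\min\{x^2,|x|\}$ and $\phi(v)=\log(\delta+(1-\delta)e^v)$. The following scalar facts are verified in Appendix A.

- **(S1)** $\rho(x+y)\le2\rho(x)+2\rho(y)$, and $\rho(cx)\le\max\{c,c^2\}\rho(x)$ for $c\ge0$.
- **(S2)** $e^x\le1+x+e^{x_+}\rho(x)$.
- **(S3)** $x-\rho(x)\le\log\omega(x)\le x$ for $x\ge-\frac12$.
- **(S4)** $\phi$ is convex and increasing, $\phi(v)$ lies between $0$ and $v$, and $\phi(v)\ge(1-\delta)v+\delta\rho(v)/11$.

**Lemma 4.** *Consider a concave model on a convex body. Fix any sequence $x^l$, any $\theta_0\in\Theta$, any $M\ge0$ and any $I\subset\{1,\dots,l\}$. With $u_i=\min\{g_i(\theta_0),M\}$,*
$$\log\mathcal E_\delta\ge\sum_{i\in I}\big[su_i+\beta\rho(u_i)\big]-|I^c|\log\frac2\delta-C_2d\Big(M+\log\frac2\delta\Big).\tag{8}$$

*Proof:* **Step 1: very negative terms.** If $i\in I$ and $\beta u_i<-\frac14$, then
$$su_i+\beta\rho(u_i)\le-\frac{s-\beta}{4\beta}\le-\log\frac2\delta .$$
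Removing such an $i$ from $I$ does not decrease the right side of (8). We may therefore assume $\beta u_i\ge-\frac14$ on $I$. By continuity, $K=\Theta\cap\bigcap_{i\in I}K_i$ then has nonempty interior.

In (7), keep only the sets $S\subset I$, and use $e_i\ge\delta$ for $i\notin I$. This costs a factor $(\delta(1-p))^{|I^c|}$. From now on $S$ is a $p$-random subset of $I$, and all sums and products run over $I$.

**Step 2: shrinking towards $\theta_0$.** Let $\pi=\pi_I$, $z_i=h_i/h_i(\theta_0)$ and $a_i=E_\pi\log z_i$. On $K$ we have $\frac13\le z_i\le2$, so $-\log3\le a_i\le\log2$. By (3) and Jensen's inequality,
$$\sum_i(e^{-a_i}-1)\le k.\tag{9}$$

Let $\varepsilon=4\beta$ and $\theta'=(1-\varepsilon)\theta_0+\varepsilon\theta$ for $\theta\in K$. Concavity and (S3) give
$$z_i(\theta')\ge z_i(\theta)^\varepsilon,\qquad g_i(\theta')\ge(1-\varepsilon)u_i+4\log h_i(\theta).$$
Since $h_i(\theta_0)\ge\omega(\beta u_i)$, it follows that
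$$E_\pi\,g_i(\theta')\ge v_i:=u_i-y_i+4a_i,\qquad y_i=4\big(\beta u_i-\log\omega(\beta u_i)\big).$$
By (S3) and (S1), $0\le y_i\le4\beta\rho(u_i)$.

Write $Y=\pi_S(\theta_0)/\pi(\theta_0)$. Restrict the integral in (7) to the points $\theta'$ and apply Jensen's inequality. Using $\log e_i=\phi(g_i)$ and (S4), we get
$$\begin{aligned}\int_\Theta\prod_{i\notin S^+}e_i\ \pi_S\,d\theta&\ge\varepsilon^kY\,E_\pi\frac{\prod_{i\in S}z_i(\theta')\prod_{i\notin S^+}e_i(\theta')}{\prod_iz_i(\theta)}\\&\ge\varepsilon^kY\exp\Big(\sum_i\big(\phi(v_i)-a_i\big)-\sum_i\xi_i\Big),\end{aligned}\tag{10}$$
where $\xi_i=1\{i\in S^+\}\phi(v_i)-1\{i\in S\}\varepsilon a_i$. Since $v_i\le M+3$, we have $\xi_i\le M+4$.

**Step 3: averaging over $S$.** Put
$$\Lambda=\log\frac1\beta,\qquad\lambda=\frac{\Lambda}{\Lambda+M+4},\qquad\kappa=\frac\lambda{m+1},\qquad\alpha=\frac\kappa{1+\kappa}.$$
Hölder's inequality gives
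$$\log E\big[Ye^{-\sum\xi_i}\big]\ge\frac1\alpha\log E[Y^\alpha]-\frac1\kappa\log E\,e^{\kappa\sum\xi_i}.\tag{11}$$
We have $1/\alpha\le2/\kappa$ and $\log(1/p)\le2\Lambda+\log(m+1)$. By Theorem 3, the first term on the right is therefore at least $-4C_1d(\Lambda+M+4)$.

The variable $\xi_i$ depends only on $S\cap[i,i+m]$. Hence the $\xi_i$ within one residue class modulo $m+1$ are independent. Apply Hölder's inequality across the classes, and then (S2) and (S1) with $\lambda\xi_i\le\Lambda$:
$$\frac1\kappa\log E\,e^{\kappa\sum\xi_i}\le\frac1\lambda\sum_i\log E\,e^{\lambda\xi_i}\le\sum_i\Big(E\xi_i+\frac{E\rho(\xi_i)}\beta\Big).$$

Let $q_i=P(i\in S^+)\le q=\beta^2$. Using $|\phi(v)|\le|v|\le1+\rho(v)$, we find
$$\frac{E\rho(\xi_i)}\beta\le2\beta\big(\rho(v_i)+a_i^2\big),\qquad E\xi_i\le q\phi(v_i)-p\varepsilon a_i+q\rho(v_i)+(q-q_i).$$
The difference $q-q_i$ is at most $p$ times the number of integers in $[i,i+m]\setminus I$. So $\sum_i(q-q_i)\le2q(|I^c|+m)$.

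Combine these bounds with Step 1, (10) and (11). Since $2q-\log(1-p)\le\log2$,
$$\log\mathcal E_\delta\ge\sum_iw_i-|I^c|\log\frac2\delta-Cd\Big(M+\log\frac2\delta\Big),\tag{12}$$
where
$$w_i=(1-q)\phi(v_i)-(1-p\varepsilon)a_i-3\beta\big(\rho(v_i)+a_i^2\big).$$

**Step 4: one sample at a time.** We drop the index $i$. Let $\gamma=4s-1+p\varepsilon$, which lies in $[0.9,4]$. By (S4),
$$w\ge su-y+\gamma a+\frac\delta{12}\rho(v)-3\beta\big(\rho(v)+a^2\big).$$
For $a\le\log2$ we have $e^{-a}-1+a\ge a^2/4$, so $\gamma a\ge\gamma(1-e^{-a})+a^2/5$.

Since $y\le|u|/2$, we have $|u|\le2|v-4a|$. Then (S1) gives $\rho(u)\le8\rho(v)+128a^2$, and so
$$y+\beta\rho(u)\le5\beta\rho(u)\le40\beta\rho(v)+640\beta a^2 .$$
Our choice of $\beta$ satisfies $43\beta\le\delta/12$ and $643\beta\le\frac15$. Therefore
$$w\ge su+\beta\rho(u)+\gamma(1-e^{-a}).$$
Sum over $i$, apply (9), and insert the result in (12). ∎

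### B. Codelength

The code (7) does not depend on the level $M$. We can thus choose $M$ after seeing the data, so that the trimmed samples pay for the term $C_2dM$.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Suppose the typical samples are independent, the model is concave, and $r\ge Cd$. Then there is a code such that, for every sequence $x^l$,*
$$L_a\le L_t-T+Cd\log\Big(2+\frac{\min\{T_+,l\}}d\Big).$$

*Proof:* Let $r\ge(3C_2+2)d$, and first let $\Theta$ be a convex body. Fix $\theta_0$. Let $M$ be the $r$-th largest of the values $g_i(\theta_0)$ if at least $r$ of them are positive, and let $M=0$ otherwise. In both cases $\sum_{i=1}^lu_i=T(\theta_0)+rM$. Hence
$$s\sum_iu_i\ge sT(\theta_0)+C_2dM .$$
If $\delta l\le d$, then $(1-s)\sum_iu_i\le2\delta lM\le2dM$, and the same inequality holds with $T(\theta_0)$ in place of $sT(\theta_0)$. Lemma 4 with $I=\{1,\dots,l\}$ now gives
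$$\mathcal E_\delta\ge(\delta/2)^{C_2d}e^{sT},\qquad\text{and}\qquad\mathcal E_\delta\ge(\delta/2)^{C_2d}e^{T}\ \text{ if }\delta l\le d.\tag{13}$$

Take $Q=f_0\sum_{j\ge1}2^{-j}\mathcal E_{2^{-j}}$. Given the data, let $j\ge1$ be the smallest integer with $2^j\ge\min\{T_+,l\}/d$, and let $\delta=2^{-j}$. Either $\delta l\le d$, or $\delta T_+\le d$ and so $sT\ge T-2d$. In both cases (13) yields
$$L_t-L_a\ge T-2d-j\log2-C_2d(j+1)\log2,$$
which proves the claim.

If $\Theta$ is open, exhaust it by an increasing sequence of convex bodies. By monotone convergence, the applicable right sides of (13) have mean at most 1. Use the second in place of $\mathcal E_\delta$ when $\delta l\le d$, and the first otherwise. The event $T=\infty$ is then null, and on it $Q=\infty$. ∎

For memoryless models both orders are optimal. Section II shows that $r$ must be at least $k/3$. For the regret, take $k$ Bernoulli streams of length $l/k$, with fair coins as the typical model. Every $g_i$ is at most $\log2$, so trimming removes at most $r\log2$. By the known minimax regret of the Bernoulli model [4], every code has
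$$L_a\ge L_t-T+\tfrac k2\log(l/k)-O(k+r)$$
on some sequence.

### C. False Alarms

For Gaussian vectors, the proof of [1, Theorem 2] bounds the exponential moments of the log-likelihood ratio of every order below 1, as $l\to\infty$. After trimming, such a bound holds for every concave model at every length.

**Theorem 6.** *Under the assumptions of Theorem 5, typical data satisfy, for all $l\ge1$, $0<\lambda<1$ and $t\ge0$,*
$$E\,e^{\lambda T}\le\Big(\frac4{1-\lambda}\Big)^{Cd},\qquad P(T\ge t)\le\Big(2+\frac td\Big)^{Cd}e^{-t}.$$

*Proof:* By (13) and monotone convergence, $E\,e^{sT}\le(2/\delta)^{C_2d}$, where $s\ge1-2\delta$. For the first bound take $\delta=(1-\lambda)/2$ and use Jensen's inequality. For the second take $\delta=d/(2d+t)$. Markov's inequality gives $P(T\ge t)\le e^{2d-t}(4+2t/d)^{C_2d}$. ∎

**Corollary 7.** *Under the same assumptions, flag a subsequence of length $l$ when $T\ge\tau+\frac{k+2}2\log l$, where $\tau\ge0$. This is the threshold of [1]. A typical subsequence is flagged with probability*
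$$P_A(l)\le e^{-\tau}\,l^{-(k+2)/2}\Big(2+\frac\tau d+\frac32\log l\Big)^{Cd}.$$

*Proof:* Apply Theorem 6 and note that $k+2\le3d$. ∎

## V. Signal Processing Models

### A. Gaussian Vectors and Exponential Families

An exponential family is concave in its natural parameters, so Theorems 5 and 6 hold with $d=k$. For Gaussian vectors the natural parameters are $\Sigma^{-1}\mu$ and $\Sigma^{-1}$. Linear restrictions on them preserve concavity. This covers unknown subband powers in a fixed orthonormal basis, as well as Gaussian graphical models. Only the number of free parameters enters the bounds, and the dimension of the vectors does not.

### B. Regression

Logistic, probit and Poisson regression are concave for every design. By Theorem 6, the upper $e^{-t}$-quantile of $T$ is $O(k+t)$. Without trimming, its worst-case order in logistic regression with $l\ge k\ge3$ is $k\log(el/k)+t$ [8]. The logarithmic factor found there is thus due entirely to $O(k)$ observations. In these models the sets $K_i$ come from slabs, so the proof needs only the one-dimensional case of (F2).

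### C. Linear Prediction

Suppose the data have been whitened, so that typical samples are independent. Consider a predictor of order $m$ with coefficients $w_j$, scale $\sigma$, and a positive log-concave innovation density $f$. With $\theta=(b_0,\dots,b_m)=(1,w_1,\dots,w_m)/\sigma$, the log-likelihood of $x_i$ is
$$\log b_0+\log f\Big(b_0x_i-\sum_{j=1}^mb_jx_{i-j}\Big).$$
This is concave on $\{b_0>0\}$. Theorems 5 and 6 therefore hold with $d=(m+1)^2\log(e(m+1))$, over all scales and all predictors, stable or not. We do not claim that this dependence on $m$ is optimal.

### D. Learning the Typical Model

The typical model must often be learned, a problem that [1] leaves for future work. General risk bounds such as those for $\rho$-estimators [19], [20] use a Vapnik–Chervonenkis condition and carry a factor $\log(el/k)$. For concave models neither is needed.

**Theorem 8.** *Let $\Theta\subset\mathbb R^k$ be a convex body, and let $\log f(x\mid\theta)$ be finite, continuous and concave in $\theta$. For each $t\ge1$ there is a randomized estimator $\hat\theta$ such that, for every $\theta^*\in\Theta$ and $2l$ iid samples from $f(\cdot\mid\theta^*)$,*
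$$H^2(\hat\theta):=1-\int\sqrt{f(x\mid\hat\theta)f(x\mid\theta^*)}\,dx\le\frac{C(k+t)}l$$
*with probability at least $1-4e^{-t}$.*

The proof is in Appendix B.

## VI. Conclusion

For independent typical data and memoryless concave models, counting parameters is a valid guide to codelength and to false alarms, provided $O(k)$ samples are left to the typical coder. No asymptotics or regularity conditions are involved, and the number of such samples is optimal up to a constant factor.

Several questions remain. We do not know the smallest admissible $r$, the best constant in Theorem 3, or the right dependence on the memory. Nonconcave models, such as a sinusoid of unknown frequency, are not covered. A practical implementation of (7) would also need far better constants than ours.

## Appendix A: Scalar Inequalities

*(S1).* The function $\sqrt{\rho(x)}=\min\{|x|,\sqrt{|x|}\}$ is concave and increasing in $|x|$ and vanishes at 0. It is therefore subadditive, which gives the first inequality. The second is immediate.

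*(S2).* The quantity $e^x-1-x$ is at most $e^{x_+}x^2/2$ and also at most $e^{x_+}|x|$.

*(S3).* The upper bound follows from $\omega(x)\le1+x$. On $[-\frac12,\frac12]$, the function $\log(1+x)-x+x^2$ vanishes at 0, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$. For $x>\frac12$ we have $x-\rho(x)\le\frac14<\log\frac32$.

*(S4).* We have $\phi(0)=0$, $0<\phi'<1$, $\phi'(0)=1-\delta$ and $\phi''(v)\ge\delta(1-\delta)e^{-|v|}$. Hence $\phi(v)-(1-\delta)v\ge\delta v^2/(4e)$ on $[-1,1]$. By convexity, it is at least $\delta|v|/(4e)$ outside this interval. Finally, $4e<11$.

## Appendix B: Proof of Theorem 8

We use the first $l$ samples to build a prior with enough mass near $\theta^*$. The other $l$ samples select among draws from this prior.

Put $D=k+t$. Take $f(\cdot\mid\theta^*)$ as the typical model, so that $g_i(\theta^*)=0$. Take $m=0$ and $\delta=\frac12$, so that $\beta,p,s$ are absolute constants. With probability at least $1-e^{-t}$ we have $\mathcal E_{1/2}\le e^t$. In that event, Lemma 4 gives, for all $\theta$, all $I$ and all $0\le M\le1/\beta$,
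$$\sum_{i\in I}\big[su_i+\beta\rho(u_i)\big]\le|I^c|\log4+CD,\qquad u_i=\min\{g_i(\theta),M\}.\tag{14}$$

**A pilot estimate.** Let $\chi$ denote clipping to $[-3,3]$. Apply (14) with $M=3$ and $I=\{i:g_i(\theta)\ge-3\}$. Since $3(s-\beta)\ge\log4$, we obtain
$$\sum_{i=1}^l\big[s\chi(g_i(\theta))+\beta\rho(\chi(g_i(\theta)))\big]\le CD\quad\text{for all }\theta.\tag{15}$$
As in $\rho$-estimation [19], let $\theta_1$ minimize
$$U(\theta')=\max_\theta\sum_i\chi\big(g_i(\theta)-g_i(\theta')\big).$$
The differences $g_i(\theta)-g_i(\theta')$ do not involve $\theta^*$, so $\theta_1$ can be computed from the data.

Put $b_i=g_i(\theta_1)$. By (15), $-\sum_i\chi(b_i)\le U(\theta_1)\le U(\theta^*)\le CD$. Now apply (15) at $\theta_1$. For $I=\{i:|b_i|\le1\}$, which we fix from here on, this gives
$$|I^c|+\sum_Ib_i^2+\Big|\sum_Ib_i\Big|\le CD.\tag{16}$$

**A prior.** Let $\bar g_i=\min\{g_i,1/\beta\}$ and $G=\sum_I\bar g_i$. Define
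$$A=\{\theta\in\Theta:\ G(\theta)\ge-D,\ \ g_i(\theta)\ge-1\text{ for all }i\in I\}.$$
This set is convex, contains $\theta^*$, and has positive volume. By (14) and (16), $G\le CD$ on $\Theta$ and $\sum_I\bar g_i^2\le CD$ on $A$.

Let $\tilde h_i=\omega(\beta(g_i-b_i))$ for $1\le i\le l$, and define $\tilde\pi_S$ from these functions by (2). Then $\Pi=E_S\tilde\pi_S$ is a probability density that can be computed from the data. For $i\in I$ we have $\tilde h_i=\omega(\beta(\bar g_i-b_i))$. Hence (S3) and (16) give
$$\prod_I\tilde h_i\ge e^{-CD}\ \text{ on }A,\qquad\prod_I\tilde h_i\le e^{\beta G+CD}\ \text{ on }\Theta.$$

The product vanishes unless $g_i\ge-1/\beta$ for all $i\in I$. By concavity, the part of that region where $G\ge-jD$ lies in the dilate of $A$ about $\theta^*$ by the factor $j/\beta$, for each $j\ge1$. Since $k\le D$,
$$\int_\Theta\prod_I\tilde h_i\le e^{CD}\operatorname{vol}A\sum_{j\ge1}(j/\beta)^ke^{-\beta(j-1)D}\le e^{CD}\operatorname{vol}A .$$
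Thus $\tilde\pi_I\ge e^{-CD}/\operatorname{vol}A$ on $A$. The same argument with zeros in place of the $b_i$ applies to $\pi_I$. Restricting to $S\subset I$ and using Theorem 3 with $\alpha=1$, we conclude that
$$\min\{\Pi,\pi_I\}\ge e^{-CD}/\operatorname{vol}A\quad\text{on }A.\tag{17}$$

**Half of $A$ is close to $\theta^*$.** Define $\mathcal E'$ as in (7), with $e_i$ replaced by
$$e_i'(\theta)=\frac{1+e^{g_i(\theta)/2}}{2-H^2(\theta)} .$$
Each $e_i'(\theta)$ has mean 1. So $\mathcal E'\le e^t$ with probability at least $1-e^{-t}$.

Fix $\theta\in A$, and put $\eta=H^2(\theta)/2$ and $\zeta_i=(1+\eta)e^{\bar g_i(\theta)/4}$. Then $e_i'\ge\zeta_i$ and $e_i'\ge\frac12$. Let $S$ be a $p$-random subset of $I$. The Cauchy–Schwarz inequality and Theorem 3 with $\alpha=\frac12$ give
$$\begin{aligned}E\Big[\pi_S(\theta)\prod_{I\setminus S}\zeta_i\Big]&\ge\frac{\big(E\sqrt{\pi_S(\theta)}\big)^2\prod_I\zeta_i}{E\prod_S\zeta_i}\\&\ge\pi_I(\theta)\,p^{2C_1k}\exp\sum_I\big(\log\zeta_i-p(\zeta_i-1)\big).\end{aligned}$$
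The bounds on $G$ and $\sum_I\bar g_i^2$ give
$$\sum_I\log\zeta_i\ge\frac{\eta|I|}2-D,\qquad\sum_I(\zeta_i-1)\le\eta|I|+CD .$$
By (16), the last exponent is thus at least $lH^2(\theta)/8-CD$. The indices outside $I$ cost a factor $((1-p)/2)^{|I^c|}\ge e^{-CD}$. Using (17) and $\mathcal E'\le e^t$, we get
$$\frac1{\operatorname{vol}A}\int_Ae^{lH^2(\theta)/8}\,d\theta\le e^{CD}.$$
By Markov's inequality, $lH^2\le CD$ on at least half of $A$. By (17), $\Pi$ gives that part of $A$ mass at least $e^{-C_3D}$, where $C_3$ is an absolute constant.

**Selection.** Draw $N=\lceil te^{C_3D}\rceil$ independent candidates from $\Pi$. With probability at least $1-e^{-t}$, one of them satisfies $lH^2\le CD$.

We finish with a standard result on selection by robust tests [19], [21]. Given $N$ candidate densities and $l$ fresh iid samples, one can select a candidate such that, with probability at least $1-e^{-t}$, its squared Hellinger distance from the truth is at most
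$$C\Big(\min_{\text{candidates}}H^2+\frac{\log N+t}l\Big).$$
Apply this to the remaining $l$ samples. Since $\log N\le CD$, a union bound over the four exceptional events completes the proof. ∎
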